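\documentclass[10pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[text={6.5in,9.2in},centering]{geometry}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{ass}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{re}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\overline{\Delta}_n}

\begin{document}
\title{A Short Proof of Recurrence Near an Interior Evolutionarily Stable Strategy for the Replicator Dynamics\\ with Small Brownian and Jump Noise}
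\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vlasic's recurrence theorem for the stochastic replicator dynamic with jumps \cite{V12} is revisited. For a game with an interior evolutionarily stable strategy, nondegenerate Brownian noise, and bounded jumps of finite intensity, the bounds on hitting times and time averages are derived from one inequality. When the noise is below an explicit threshold, the same inequality yields an invariant probability measure concentrated near the stable strategy, and this measure is unique on the open simplex. No second Lyapunov function and no ergodic theorem is used. The printed theorem contains a sign error and lacks a square root, and examples show that each makes it false. The corrected theorem is proved in full, with one hypothesis removed. Under the corrected threshold, the conclusions are also proved for the printed noise constant, with explicit restrictions on the radius in the hitting time bound and on the horizon in the time average bound.
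\end{abstract}

\smallskip
Evolutionarily stable strategy; invariant measure; jump stochastic differential equation; occupation measure; recurrence

\smallskip
92D15; 60H10; 60J25; 92D25

\section{Introduction}
Let $A=(a_{ij})$ be the payoff matrix of a symmetric game with pure strategies $S_1,\ldots,S_n$, where $n\geq 2$. Write $\Delta_n$ for the set of probability vectors in $\R^n$ with positive entries, $\cD$ for its closure, and $\be_1,\ldots,\be_n$ for its vertices. If $r_i(t)$ is the size of the subpopulation using $S_i$ and $R(t):=\sum_i r_i(t)$, then the state of the population is the vector $\bs(t)$ of frequencies $s_i(t):=r_i(t)/R(t)$. We study the growth model
\begin{equation}\label{model}
dr_i(t)=r_i(t-)\left( \big(A\bs(t-)\big)_i\,dt+\sigma_i\,dW_i(t)+\int_{\R}h_i(x)\tilde N(dt,dx)\right),
\end{equation}
in which the $W_i$ are Wiener processes and $\tilde N$ is a compensated Poisson random measure.

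Fudenberg and Harris \cite{FH92} introduced this model without the Poisson term. For their model, Imhof \cite{I05} used the Kullback--Leibler distance from an interior evolutionarily stable strategy (ESS) $\bp$ to bound the time needed to approach $\bp$ and the time average of $|\bs(t)-\bp|^2$. For small noise, he then obtained an invariant measure from the recurrence theory of uniformly elliptic diffusions. Hofbauer and Imhof \cite{HI09} studied time averages and extinction through the equations for $\log r_i$ and $\log R$. We borrow both Imhof's Lyapunov function and this way of computing with it.

Vlasic \cite{V12} added the Poisson term. The last and most involved of his results, Theorem 6.1, extends Imhof's theorem to Equation \eqref{model}, and it is the subject of this paper. To reach the invariant measure, he applies the generator to a second Lyapunov function, argues for irreducibility and aperiodicity, and invokes the ergodic theorem of Down, Meyn, and Tweedie \cite{DMT95}.

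Schreiber, Bena\"{\i}m, and Atchad\'e \cite{SBA11} and Bena\"{\i}m \cite{B18} developed a general theory of persistence, the latter for Markov processes that may jump. They take limits of occupation measures on the closed state space and show that, under suitable conditions, these limits give no mass to the boundary. More recently, Lotidis, Mertikopoulos, Bambos, and Blanchet \cite{LMBB25} extended Imhof's approach to regularized learning in strongly monotone games. Cauvin and Mertikopoulos \cite{CM26} obtained hitting time and occupation bounds for mirror descent driven by L\'evy noise, and note that positive recurrence is harder to establish in the presence of jumps.

We also take a limit of occupation measures on the closed simplex, but we do not prove that it avoids the boundary. If its mean square distance from $\bp$ is less than the squared distance from $\bp$ to the boundary, then it has some mass in the interior, and discarding the mass on the boundary can only lower the mean square distance. This gives the invariant measure and its concentration in a single step. That part of the mass suffices for existence is an old observation (see Bene\v{s} \cite{B68}). Uniqueness follows, as in Doob's theorem, from the equivalence of the transition probabilities. The tools needed are It\^o's formula, Girsanov's theorem, and the compactness of $\cD$.

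Theorem 6.1 of \cite{V12} is false exactly as printed. One term in the derivation of its noise constant $\kappa_J$ has the wrong sign, and its smallness condition, taken from \cite{I05}, has the factor $n/(n-1)$ where $\sqrt{n/(n-1)}$ is needed. Theorem \ref{main} is the whole statement with these two corrections, and without Vlasic's additional integral condition on the jumps. Theorem \ref{printed} corrects only the smallness condition and keeps $\kappa_J$. It gives the assertion on the invariant measure in full, the hitting time bound for balls contained in $\cD$, and the time average bound after an explicit time. The examples in Section \ref{secex} show that none of these restrictions can be omitted.

The proof of Theorem \ref{main} is contained in Sections \ref{seclog} and \ref{secrec}. Section \ref{secdom} records that Vlasic's theorems on approaching the vertices and on dominated strategies also follow in a few lines. His two-strategy approximation and his stability results for strict Nash equilibria are not reproved (see Remark \ref{nash}).

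\section{Deriving the Logarithmic Form of the Dynamic}\label{seclog}
The following assumption is in force throughout. Positivity of the $\sigma_i$ is implicit in \cite[Theorem 6.1]{V12}, whose statement involves $\sigma_i^{-2}$.

\begin{ass}\label{ass}
The process $(W_1,\ldots,W_n)$ is a standard Wiener process in $\R^n$, and $N$ is an independent Poisson random measure with intensity $dt\,\nu(dx)$, where $\nu(\R)<\infty$. For each $i$, we have $\sigma_i>0$, and $h_i$ is a bounded Borel function with $\inf_x h_i(x)>-1$.
\end{ass}

Put $\bh:=(h_1,\ldots,h_n)^T$, and define the continuous convex function
$$
b(\bz):=\frac12\sum_j\sigma_j^2z_j^2+\int_{\R}\Big(\bz^T\bh-\log\big(1+\bz^T\bh\big)\Big)d\nu,\qquad \bz\in\cD .
$$
Summing Equation \eqref{model} over $i$ gives an equation of the same form for $R$, with growth rate $\bs^TA\bs$, Brownian term $\sum_j\sigma_js_j\,dW_j$, and jump function $\bs^T\bh$. By It\^o's formula,
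\begin{align}
d\log r_i&=\big((A\bs)_i-b(\be_i)\big)dt+\sigma_i\,dW_i+\int_{\R}\log(1+h_i)\,\tilde N(dt,dx),\label{logr}\\
d\log R&=\big(\bs^TA\bs-b(\bs)\big)dt+\sum_j\sigma_js_j\,dW_j+\int_{\R}\log\big(1+\bs(t-)^T\bh\big)\tilde N(dt,dx).\label{logR}
\end{align}
The stochastic integrals have bounded integrands, so they are martingales.

Apart from $(A\bs)_i\,dt$, the right side of Equation \eqref{logr} does not depend on the state. It is the increment of a L\'evy process $L_i$ with $L_i(0)=0$, and $L_i(t)/t\to-b(\be_i)$ almost surely by the strong law of large numbers. For $X_i(t):=\log\big(r_i(t)/r_i(0)\big)$ and $\by:=\bs(0)$, the model becomes
\begin{equation}\label{path}
\bX(t)=\bL(t)+\int_0^tA\bs(u)\,du,\qquad \bs(t)=\Pi\big(\by,\bX(t)\big),\qquad\text{where}\quad \Pi_i(\by,\bx):=\frac{y_ie^{x_i}}{\sum_jy_je^{x_j}} .
\end{equation}
This system makes sense for every $\by\in\cD$. We write $P_t(\by,\cdot)$ for the law of $\bs(t)$.

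\begin{prop}\label{basic}
\begin{enumerate}[(a)]
\item Equation \eqref{path} defines a Markov process on $\cD$ that preserves both $\Delta_n$ and $\cD\setminus\Delta_n$. If $f$ is continuous on $\cD$, then so is $P_tf$.
\item The measures $P_1(\by,\cdot)$, $\by\in\Delta_n$, all have the same null sets.
\end{enumerate}
\end{prop}
\begin{proof}
(a) The map $\Pi$ is bounded and continuous, and $\partial\Pi_i/\partial x_j=\Pi_i(\delta_{ij}-\Pi_j)$ is bounded. Hence, for each path of $\bL$, Picard iteration converges uniformly in $\by$ to the unique solution, which is therefore continuous in $\by$. Dominated convergence gives the continuity of $P_tf$. The Markov property holds because $\bL$ has stationary independent increments and $\Pi(\Pi(\by,\bx),\bx')=\Pi(\by,\bx+\bx')$. Finally, $\Pi(\by,\bx)$ has the same zero coordinates as $\by$.

(b) Condition on $N$, so that the jump part of $\bL$ is deterministic. Since $A\bs$ is bounded and each $\sigma_i>0$, Girsanov's theorem gives an equivalent probability under which the processes $W_i(t)+\sigma_i^{-1}\int_0^t(A\bs)_i\,du$, $t\leq1$, form a standard Wiener process. Under it, $\bX(1)$ is a nondegenerate Gaussian vector. Thus the law of $\bX(1)$ is equivalent to Lebesgue measure, conditionally on $N$ and hence unconditionally. Changing $\by\in\Delta_n$ only translates the second argument of $\Pi$, and translations preserve Lebesgue null sets.
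\end{proof}

\section{Approach to the Vertices and Dominated Strategies}\label{secdom}
In Equation \eqref{path} the game contributes only a bounded drift, so in one unit of time the noise can push the largest subpopulation close to fixation. This proves Theorem 4.1 of \cite{V12}.

\begin{thm}
Take any payoff matrix $A$ and $\epsilon>0$, and let $\tau_\epsilon:=\inf\{t>0:\max_ks_k(t)\geq1-\epsilon\}$. There is a $\theta>0$ such that $P_{\by}(\tau_\epsilon>m)\leq(1-\theta)^m$ for all $\by\in\Delta_n$ and $m\in\mathbb{N}$. In particular, $\E_{\by}[\tau_\epsilon]<\infty$, and $\sup_{t>0}\max_ks_k(t)=1$ almost surely.
\end{thm}
\begin{proof}
Let $\alpha:=\max_{i,j}|a_{ij}|$ and choose $k$ with $y_k\geq1/n$. By Equation \eqref{path},
$$
s_j(1)\leq s_j(1)/s_k(1)\leq n\exp\big\{2\alpha+L_j(1)-L_k(1)\big\}.
$$
The law of $\bL(1)$ charges every nonempty open set. So, with probability at least some $\theta>0$ independent of $k$ and $\by$, the right side is less than $\epsilon/n$ for all $j\neq k$, and then $\tau_\epsilon\leq1$. Now apply the Markov property at integer times.
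\end{proof}

For dominated strategies, the argument of Imhof \cite[Theorem 3.1]{I05} and of Hofbauer and Imhof \cite[Corollary 4.2]{HI09} carries over with $b(\be_i)$ in place of $\sigma_i^2/2$.

\begin{thm}\label{dom}
For every index $k$, every $\bq\in\cD$, and every initial condition in $\Delta_n$, almost surely
$$
\limsup_{t\to\infty}\frac{\log s_k(t)}{t}\leq\max_{\bz\in\cD}(\be_k-\bq)^TA\bz-b(\be_k)+\sum_jq_jb(\be_j).
$$
\end{thm}
\begin{proof}
We have $\log s_k(t)\leq\sum_jq_j\log\big(s_k(t)/s_j(t)\big)$, which differs from $(\be_k-\bq)^T\bX(t)$ by a constant. Divide by $t$ and use Equation \eqref{path} and $L_i(t)/t\to-b(\be_i)$.
\end{proof}

With $K_1:=\min_{\bz}(\bq-\be_k)^TA\bz$ and $K_2:=\frac12\big(\sum_jq_j\sigma_j^2-\sigma_k^2\big)$, the bound equals
$$
-\Big[K_1-K_2+\int_{\R}\big(h_k-\bq^T\bh\big)d\nu\Big]+\int_{\R}\Big(\log(1+h_k)-\sum_jq_j\log(1+h_j)\Big)d\nu .
$$
Call the bracket $C$. If $\nu\neq0$ and the last integrand is negative, then $s_k(t)=o(e^{-Ct})$ almost surely, which is Theorem 5.1 of \cite{V12}.

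\begin{re}\label{nash}
Theorem 4.2 of \cite{V12} asserts, under certain conditions, that $\bs(t)$ converges to a strict Nash equilibrium $\be_k$ with probability at least $y_k$. This fails as printed. Take $A=\left(\begin{smallmatrix}4&2\\2&3\end{smallmatrix}\right)$, $\sigma_1=\sigma_2=1$, $h_1\equiv1$, $h_2\equiv0$, and $\nu(\R)=12$. The conditions hold for $k=1$, with $\alpha=1/2$, $\beta=3$, and $I_1^1=I_2^1=6$ in the notation used there. Yet for $\bq=\be_2$ the bound in Theorem \ref{dom} is $2-12(1-\log2)<0$, so $s_1(t)\to0$ almost surely.
\end{re}

\section{Recurrence Near an Interior Evolutionarily Stable Strategy}\label{secrec}
From now on, as in \cite{V12}, $\bp\in\Delta_n$ is an ESS and $A$ is conditionally negative definite. We use only that $(\bz-\bp)^TA\bp\leq0$ for all $\bz\in\cD$, and that
$$
\lambda:=-\max\big\{\bw^TA\bw:\ \one^T\bw=0,\ |\bw|=1\big\}>0 .
$$
This is the number denoted by $|\lambda_2|$ in \cite{I05,V12}. Define
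$$
\rho:=\sqrt{\frac{n}{n-1}}\,\min_jp_j .
$$
If $\one^T\bw=0$, then $|w_j|=|(\be_j-\one/n)^T\bw|\leq\sqrt{(n-1)/n}\,|\bw|$. Hence, within the hyperplane $\one^T\bz=1$, the open ball of radius $\rho$ about $\bp$ lies in $\Delta_n$.

Let $d(\bz,\bp):=\sum_jp_j\log(p_j/z_j)\geq0$ be the Kullback--Leibler distance, and set
\begin{gather*}
U_\delta(\bp):=\{\bz\in\Delta_n:|\bz-\bp|<\delta\},\qquad T_\delta:=\inf\{t>0:|\bs(t)-\bp|\leq\delta\},\\
Q_t(\by):=\E_{\by}\left[\frac1t\int_0^t|\bs(u)-\bp|^2du\right].
\end{gather*}
The noise enters through the concave function $c(\bz):=\sum_jp_jb(\be_j)-b(\bz)$. To bound it, write $h_{\max}(x):=\max_jh_j(x)$ and $h_{\min}(x):=\min_jh_j(x)$, and define
\begin{gather*}
\kappa_0^2:=\frac12\sum_jp_j\sigma_j^2-\frac{1}{2\sum_j\sigma_j^{-2}}+\sum_jp_j\int_{\R}\log\frac{1+h_{\max}}{1+h_j}\,d\nu,\\
\kappa_J^2:=\kappa_0^2+\int_{\R}\big(h_{\max}-\bp^T\bh\big)d\nu,\qquad
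\hat\kappa_J^2:=\kappa_0^2+\int_{\R}\big(\bp^T\bh-h_{\min}\big)d\nu .
\end{gather*}
Since $1\leq\big(\sum_j\sigma_j^2z_j^2\big)\big(\sum_j\sigma_j^{-2}\big)$ by Cauchy--Schwarz, and $h_{\min}\leq\bz^T\bh\leq h_{\max}$, we have
\begin{equation}\label{cbound}
c(\bz)\leq\kappa_0^2+\int_{\R}(\bp-\bz)^T\bh\,d\nu\leq\hat\kappa_J^2,\qquad\bz\in\cD .
\end{equation}
The computation in \cite{V12} has $(\bz-\bp)^T\bh$ in this integral, and so arrives at $\kappa_J$. Thus $\kappa_J$ is Vlasic's constant as printed, and $\hat\kappa_J$ is his constant with the sign corrected.

\begin{lem}\label{energy}
For every $\by\in\Delta_n$ and every bounded stopping time $T$,
$$
\E_{\by}\left[\int_0^T\Big(\lambda|\bs(u)-\bp|^2-c\big(\bs(u)\big)\Big)du\right]\leq d(\by,\bp).
$$
\end{lem}
\begin{proof}
Up to a constant, $d(\bs,\bp)$ equals $\log R-\sum_jp_j\log r_j$. By Equations \eqref{logr} and \eqref{logR}, it is a martingale plus the time integral of
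$$
(\bs-\bp)^TA\bs+c(\bs)\leq(\bs-\bp)^TA(\bs-\bp)+c(\bs)\leq-\lambda|\bs-\bp|^2+c(\bs).
$$
Stop at $T$, take expectations, and use $d(\bs(T),\bp)\geq0$.
\end{proof}

The next lemma takes the place of the second Lyapunov function and of the ergodic theorem.

\begin{lem}\label{inv}
Suppose that $\limsup_{t\to\infty}Q_t(\by)\leq m<\rho^2$ for some $\by\in\Delta_n$. Then there is exactly one invariant probability measure $\pi$ on $\Delta_n$, and $\pi\big(U_\delta(\bp)\big)\geq1-m/\delta^2$ for every $\delta>0$.
\end{lem}
\begin{proof}
We begin with the Krylov--Bogoliubov construction. Since $\cD$ is compact, the measures $\mu_t:=\frac1t\int_0^tP_u(\by,\cdot)\,du$ converge weakly along some sequence $t\to\infty$ to a probability measure $\mu$ on $\cD$. For continuous $f$ we have $|\mu_t(P_uf)-\mu_t(f)|\leq2u\|f\|_\infty/t$, and $P_uf$ is continuous, so $\mu$ is invariant. Every point of $\cD\setminus\Delta_n$ is at distance at least $\rho$ from $\bp$, and therefore
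$$
m\geq\int_{\cD}|\bz-\bp|^2\mu(d\bz)\geq\int_{\Delta_n}|\bz-\bp|^2\mu(d\bz)+\rho^2\big(1-\mu(\Delta_n)\big).
$$
As $\rho^2>m$, this shows both that $\mu(\Delta_n)>0$ and that $\int_{\Delta_n}|\bz-\bp|^2\mu(d\bz)\leq m\,\mu(\Delta_n)$. The process never passes between $\Delta_n$ and the boundary, so $\pi:=\mu(\,\cdot\mid\Delta_n)$ is invariant. It satisfies $\int|\bz-\bp|^2\pi(d\bz)\leq m$, and Markov's inequality gives the stated bound.

Suppose that $\pi'\neq\pi$ is another invariant probability measure on $\Delta_n$. Write $\pi-\pi'=\zeta^+-\zeta^-$, where the nonzero measures $\zeta^+$ and $\zeta^-$ are carried by a Borel set $B$ and its complement. By invariance,
$$
\zeta^+(\Delta_n)=(\pi-\pi')(B)=\int P_1(\bz,B)\,\zeta^+(d\bz)-\int P_1(\bz,B)\,\zeta^-(d\bz).
$$
This forces $P_1(\cdot,B)=1$ almost everywhere for $\zeta^+$, and $P_1(\cdot,B)=0$ almost everywhere for $\zeta^-$, contrary to Proposition \ref{basic}(b).
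\end{proof}

\begin{thm}\label{main}
Suppose that Assumption \ref{ass} holds, $A$ is conditionally negative definite, and $\bp\in\Delta_n$ is an ESS. Take $\kappa=\hat\kappa_J$, or any other $\kappa>0$ with $c\leq\kappa^2$ on $\cD$. Then for all $\by\in\Delta_n$, $\delta>\kappa/\sqrt\lambda$, and $t>0$,
\begin{equation}\label{ess1}
\E_{\by}[T_\delta]\leq\frac{d(\by,\bp)}{\lambda\delta^2-\kappa^2}
\end{equation}
and
\begin{equation}\label{ess2}
\E_{\by}\left[\frac1t\int_0^t|\bs(u)-\bp|^2du\right]\leq\frac1\lambda\left(\frac{d(\by,\bp)}{t}+\kappa^2\right).
\end{equation}
If moreover $\kappa<\sqrt\lambda\,\rho$, then there is exactly one invariant probability measure $\pi$ on $\Delta_n$, and for every $\delta>0$,
\begin{equation}\label{ess3}
\pi\big(U_\delta(\bp)\big)\geq1-\frac{\kappa^2}{\lambda\delta^2}.
\end{equation}
\end{thm}
\begin{proof}
Lemma \ref{energy} with $T=T_\delta\wedge t$ gives $(\lambda\delta^2-\kappa^2)\,\E_{\by}[T_\delta\wedge t]\leq d(\by,\bp)$, and letting $t\to\infty$ yields \eqref{ess1}. The same lemma with $T=t$ gives \eqref{ess2}. By \eqref{ess2}, Lemma \ref{inv} applies with $m=\kappa^2/\lambda$ when $\kappa<\sqrt\lambda\,\rho$.
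\end{proof}

\begin{re}
By \eqref{ess1} and the Markov property, the process almost surely comes within $\delta$ of $\bp$ at arbitrarily large times. Convergence in total variation, an intermediate step in \cite{V12}, was not needed, but it holds whenever $\pi$ exists. Indeed, Doob's theorem \cite{KS15} states that a Markov chain with an invariant probability measure and mutually equivalent transition probabilities converges to that measure in total variation from every starting point. By Proposition \ref{basic}(b) it applies to $P_1$ on $\Delta_n$, and the distance from $P_t(\by,\cdot)$ to $\pi$ is nonincreasing in $t$.
\end{re}

\section{Recurrence with the Printed Constant}
The inequality $c\leq\kappa_J^2$ can fail on $\cD$. However, reversing the sign in \eqref{cbound} amounts to reflecting $\bz$ through $\bp$, so the inequality does hold on the ball of radius $\rho$. Concavity then controls $c$ outside this ball.

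\begin{thm}\label{printed}
Suppose that Assumption \ref{ass} holds, $A$ is conditionally negative definite, $\bp\in\Delta_n$ is an ESS, and $\kappa_J<\sqrt\lambda\,\rho$. Then, with $\kappa=\kappa_J$ and for all $\by\in\Delta_n$:
\begin{enumerate}[(i)]
\item inequality \eqref{ess1} holds for $\kappa_J/\sqrt\lambda<\delta\leq\rho$;
\item inequality \eqref{ess2} holds for all positive $t\geq d(\by,\bp)/(\lambda\rho^2-\kappa_J^2)$;
\item there is exactly one invariant probability measure $\pi$ on $\Delta_n$, and \eqref{ess3} holds for every $\delta>0$.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\bz\in\cD$. If $|\bz-\bp|\leq\rho$, then $2\bp-\bz\in\cD$, so $(\bp-\bz)^T\bh\leq h_{\max}-\bp^T\bh$, and \eqref{cbound} gives $c(\bz)\leq\kappa_J^2$. If $|\bz-\bp|=\theta\rho$ with $\theta>1$, then $\kappa_J^2\geq c\big(\bp+(\bz-\bp)/\theta\big)\geq c(\bz)/\theta$, because $c$ is concave and $c(\bp)\geq0$ by the convexity of $b$. In both cases,
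\begin{equation}\label{cfar}
c(\bz)\leq\kappa_J^2\max\big\{1,|\bz-\bp|^2/\rho^2\big\}.
\end{equation}
The function $F(v):=\lambda v-\kappa_J^2\max\{1,v/\rho^2\}$ is strictly increasing, and equals $\lambda v-\kappa_J^2$ for $v\leq\rho^2$.

(i) By \eqref{cfar}, the integrand in Lemma \ref{energy} is at least $F(\delta^2)=\lambda\delta^2-\kappa_J^2$ before time $T_\delta$. Take $T=T_\delta\wedge t$ and let $t\to\infty$.

(ii) Let $\bar\bz:=\E_{\by}\big[\frac1t\int_0^t\bs(u)\,du\big]$. By Jensen's inequality, $|\bar\bz-\bp|^2\leq Q_t(\by)$, and the expected time average of $c(\bs)$ is at most $c(\bar\bz)$. Lemma \ref{energy} and \eqref{cfar} therefore give $F\big(Q_t(\by)\big)\leq d(\by,\bp)/t$. For the stated $t$ the right side is at most $F(\rho^2)$. Hence $Q_t(\by)\leq\rho^2$, and the inequality for $F\big(Q_t(\by)\big)$ becomes \eqref{ess2}.

(iii) By (ii), Lemma \ref{inv} applies with $m=\kappa_J^2/\lambda$.
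\end{proof}

\section{Necessity of the Corrections}\label{secex}
As printed, Theorem 6.1 of \cite{V12} asserts the existence and uniqueness of $\pi$, and \eqref{ess1}--\eqref{ess3} with $\kappa=\kappa_J$ for all $\delta>\kappa_J/\sqrt\lambda$ and $t>0$, under the hypotheses
\begin{equation}\label{hyp}
0<\kappa_J<\frac{n}{n-1}\sqrt\lambda\,\min_jp_j\qquad\text{and}\qquad\int_{\R}\Big((\bp-\bz)^T\bh-1\Big)d\nu<0\quad\text{for all }\bz\in\Delta_n .
\end{equation}
Both examples below satisfy \eqref{hyp} and use the payoff matrix $A=\bp\one^T-I$. For this game $A\bz=\bp-\bz$ on $\cD$, so $\bp$ is an ESS and $\lambda=1$. The first example shows that the factor $\sqrt{n/(n-1)}$ cannot be increased, for any $n$ and any $\bp$.

\begin{ex}
Label the strategies so that $p_1=\min_jp_j$, and let $0<\epsilon\leq\rho^2/(n-1)$. Take $\bh\equiv\mathbf{0}$, $\nu(\R)=1$, $\sigma_1^2=2np_1/(n-1)+2\epsilon$, and $\sigma_j^2=\epsilon$ for $j\geq2$. Then
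$$
0<\kappa_J^2=\hat\kappa_J^2<\frac12\sum_jp_j\sigma_j^2\leq\rho^2+\epsilon\leq\frac{n}{n-1}\rho^2,
$$
so \eqref{hyp} holds. For $\bq=(0,1,\ldots,1)^T/(n-1)$ we have $(\be_1-\bq)^TA\bz=\frac{n}{n-1}(p_1-z_1)$, and the bound in Theorem \ref{dom} equals $-\epsilon/2$. Thus $s_1(t)\to0$ almost surely from every point of $\Delta_n$, and there is no invariant probability measure on $\Delta_n$.
\end{ex}

This example has no jumps, so it also applies to condition (2.2) of \cite{I05}. The geometric estimate in Imhof's proof is correct, and the square root is lost only when that estimate is applied.

The second example shows that the restrictions on $\delta$ and $t$ in Theorem \ref{printed} cannot be omitted.

\begin{ex}
Take $n=2$, $\bp=(0.1,0.9)^T$, $\sigma_1^2=\sigma_2^2=0.01$, $h_1\equiv0$, $h_2\equiv1$, and $\nu(\R)=0.1$. Then
$$
\kappa_J^2=0.0125+0.01\log2<0.02=\rho^2,
$$
and \eqref{hyp} holds. Let $Z:=\log(s_1/s_2)$, and start from the point $\by$ with $Z(0)=\xi>0$. By Equation \eqref{logr}, $Z$ has drift $2(0.1-s_1)+0.1(1-\log2)\geq-\gamma$, where $\gamma:=1.8-0.1(1-\log2)<1.77$. Hence $Z(u)\geq\xi-\gamma u+M(u)$, where $M$ is a centered L\'evy process that does not depend on $\xi$.

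Set $t:=\xi/1.77$ and let $\xi\to\infty$. Since $\sup_{u\leq t}|M(u)|=o(t)$ almost surely, we have $\inf_{u\leq t}Z(u)\to\infty$. So, almost surely, $|\bs(u)-\bp|^2\to|\be_1-\bp|^2=1.62$ uniformly for $u\leq t$. On the other hand, $d(\by,\bp)=0.9\,\xi+O(1)$, so $d(\by,\bp)/t\to1.593$.

With $\kappa=\kappa_J$, the left side of \eqref{ess2} therefore tends to $1.62$, while the right side tends to $1.593+\kappa_J^2<1.613$. For $\delta^2=1.615$ we have $\liminf\E_{\by}[T_\delta]/t\geq1$, while the right side of \eqref{ess1}, divided by $t$, tends to $1.593/(1.615-\kappa_J^2)<1$. Both inequalities fail for large $\xi$.
\end{ex}

\end{document}
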